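# ON THE ORDER OF VARIATION OF LOCAL MINIMA WITH UNIFORM QUADRATIC GROWTH UNDER CONE-CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $C^2$ families of finite-dimensional cone-constrained programs at a local minimum satisfying the Mangasarian-Fromovitz condition and uniform quadratic growth. The minimizer is then known to be Hölder continuous of order $1/2$ in the parameter. We prove that, in mean square and at almost every parameter, its order is always strictly greater than $1/2$. We also prove that no fixed order above $1/2$ is valid. For each $\beta\in(1/2,1)$ and a suitable cone, any given Hölder mapping of order $\beta$ is a block of coordinates of such a minimizer, whose variation has exact order $\beta$ at every nearby parameter. Finally, under the Mangasarian-Fromovitz condition, we extend Kojima's characterization of strongly stable local minima to arbitrary closed convex cones with nonempty interior.

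AMS Subject Classification. Primary 90C31; secondary 90C30, 49K40.

*Key words.* cone-constraint, uniform quadratic growth, Hölder stability, strong stability.

## 1. Introduction

Let $S\subset\mathbb R^m$ be a closed convex cone with nonempty interior, and let $f$, $g$, $h$ be $C^2$ mappings from $\mathbb R^n\times\mathbb R^p$ into $\mathbb R$, $\mathbb R^m$, $\mathbb R^s$. To each $\alpha\in\mathbb R^p$ corresponds the problem

$$(P_\alpha)\qquad\begin{cases}\text{minimize } f(x,\alpha),\\ \text{subject to}\\ \quad -g(x,\alpha)\in S,\\ \quad h(x,\alpha)=0.\end{cases}$$

We write (P) for $(P_0)$ and $f_0,g_0,h_0$ for its data. Let $\bar x$ be a local minimizer of (P), and let $\bar x_\alpha$ be a nearby local minimizer of $(P_\alpha)$.

A basic problem is to compare the variation of $\bar x_\alpha$ with that of $\alpha$. For $S=\mathbb R^m_+$, Robinson [11] and Bonnans [3] gave second-order conditions under which $\|\bar x_\alpha-\bar x\|=O(\|\alpha\|)$. Hoa and Luu [6] took up this question for an arbitrary cone, assuming in addition that $g(\bar x_\alpha,\alpha)=0$. Some additional assumption is needed. In the example of Bonnans and Shapiro [4, Example 4.54],

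$$\text{minimize } x_1+x_1^2+x_2^2\quad\text{subject to}\quad\begin{pmatrix}x_1&\alpha\\ \alpha&x_2\end{pmatrix}\succeq0,$$

the solution varies like $|\alpha|^{2/3}$. (The multiplier varies like $|\alpha|^{1/3}$, so [6, Theorem 3.1] does not hold as stated. No result of [6] is used below.) Lipschitz-type stability of solution-multiplier pairs has since been characterized for semidefinite and other $C^2$-cone reducible constraints (see, e.g., [5], [14]).

For an arbitrary cone, the standard result is the following. If the Mangasarian-Fromovitz condition and uniform quadratic growth hold at $\bar x$, then $\bar x_\alpha$ is locally unique and

$$\|\bar x_{\alpha'}-\bar x_\alpha\|\le C\|\alpha'-\alpha\|^{1/2};\tag{1}$$

see Bonnans-Shapiro [4, Section 5.1] and Mordukhovich-Nghia [9]. An example of Robinson [11], reproduced in [8, Example 3.1], shows that the exponent in (1) cannot be raised. In that example, however, as in the one above, the solution is smooth outside a closed null set of parameters. So one may ask what the order of variation is at a typical parameter. Is it always $1$? Can it be $1/2$?

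We show that both answers are negative, and we determine exactly which orders occur. Section 2 introduces a family of auxiliary problems. In Section 3 we prove that the hypotheses which give (1) also give an exponent $\beta>1/2$ such that

$$\int\ \max_{\|\alpha'-\alpha\|\le\tau}\|\bar x_{\alpha'}-\bar x_\alpha\|^2\,d\alpha=O(\tau^{2\beta}),$$

the integral being taken over a neighborhood of $0$.

Section 4 contains the converse. Given $\beta\in(1/2,1)$ and a Hölder mapping $\xi$ of order $\beta$, we construct a cone and a family satisfying the same hypotheses, for which $\xi(\alpha)$ is a block of coordinates of $\bar x_\alpha$ and

$$c\|\alpha'-\alpha\|^\beta\le\|\bar x_{\alpha'}-\bar x_\alpha\|\le C\|\alpha'-\alpha\|^\beta\quad\text{for all }\alpha,\alpha'\text{ near }0.\tag{2}$$

The objective is quadratic, the constraint mapping is affine, and the multiplier is unique. Yet the estimate sought in [3] and [6] fails at every parameter near $0$.

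In these examples the growth is uniform under all small changes of the right-hand side and of the linear cost. Section 5 characterizes the stronger requirement that it be uniform under every $C^2$ perturbation. Kojima's theorem [7] on strongly stable local minima is a special case.

## 2. Perturbation of a Solution with Uniform Growth

Put $G=(g,h)$, $G_0=G(\cdot,0)$, $K=(-S)\times\{0\}$ and

$$L(x,\alpha,\lambda)=f(x,\alpha)+\langle\lambda,G(x,\alpha)\rangle.$$

For $y\in K$, let $N_K(y)$ be the normal cone to $K$ at $y$. For $a\in\mathbb R^n$, let $(P^a_\alpha)$ be the problem obtained from $(P_\alpha)$ by subtracting $\langle a,x\rangle$ from the objective. A feasible point $x$ is *stationary* for $(P^a_\alpha)$ if

$$\nabla_xL(x,\alpha,\lambda)=a\quad\text{for some }\lambda\in N_K(G(x,\alpha)).$$

Such a $\lambda$ is a Lagrange multiplier, and $\Lambda(\bar x)$ denotes the set of multipliers of (P) at $\bar x$. Norms are Euclidean. The letters $c,C$ denote positive constants which may change from line to line.

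**Definition 2.1.** The *Mangasarian-Fromovitz condition* holds at $\bar x$ if $h_0'(\bar x)$ is surjective and there is $d$ with $h_0'(\bar x)d=0$ and $g_0(\bar x)+g_0'(\bar x)d\in-\operatorname{int}S$.

This is Robinson's constraint qualification for (P). We use two standard consequences (see [10], [16], [4, Chapters 2-4]).

(R1) For $\alpha$ near $0$, Problem $(P_\alpha)$ has feasible points which tend to $\bar x$ as $\alpha\to0$.

(R2) For all feasible $(x,\alpha)$ near $(\bar x,0)$ and all $\lambda\in N_K(G(x,\alpha))$, one has $\|\lambda\|\le C\|G'_x(x,\alpha)^T\lambda\|$. If such an $x$ locally minimizes a $C^1$ function on the feasible set of $(P_\alpha)$, then a Lagrange multiplier exists.

From (R1) and compactness we obtain a third.

(R3) Let $U$ be a closed ball centered at $\bar x$, and let $F(x,\nu)$ be continuous. Suppose that $\bar x$ is the only minimizer of $F(\cdot,\bar\nu)$ among the points of $U$ feasible for (P). Then, for $(\alpha,\nu)$ near $(0,\bar\nu)$, the function $F(\cdot,\nu)$ has minimizers among the points of $U$ feasible for $(P_\alpha)$. All of them tend to $\bar x$ as $(\alpha,\nu)\to(0,\bar\nu)$.

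**Definition 2.2.** (cf. [4, Section 5.1], [9]) The family $(P_\alpha)$ has *uniform quadratic growth* at $\bar x$ if there are $\kappa,\varepsilon>0$ and a closed ball $U$ centered at $\bar x$ with the following property. Whenever $\|a\|,\|\alpha\|\le\varepsilon$ and $x\in U$ is stationary for $(P^a_\alpha)$,

$$f(x',\alpha)\ge f(x,\alpha)+\langle a,x'-x\rangle+\kappa\|x'-x\|^2\tag{3}$$

for every $x'\in U$ feasible for $(P_\alpha)$.

Until the end of Section 3, let $\bar x$ be a local minimizer of (P) satisfying Definitions 2.1 and 2.2. Shrink $U$ and $\varepsilon$ so that (R2) applies when $x\in U$ and $\|\alpha\|\le\varepsilon$.

By (R2) and (3), $\bar x$ is the only minimizer of (P) on $U$. By (R3), for small $\alpha$ Problem $(P_\alpha)$ has a minimizer $\bar x_\alpha$ on $U$, and $\bar x_\alpha\to\bar x$. This point is interior to $U$, hence stationary. By (3) it is the only stationary point in $U$.

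By (R2), the multipliers $\lambda$ of all the stationary points in Definition 2.2 form a bounded set. For such a point $x$ and any feasible $(x',\alpha')$ we have $f(x,\alpha)=L(x,\alpha,\lambda)$ and $f(x',\alpha')\ge L(x',\alpha',\lambda)$. Taylor's formula therefore gives a constant $r>0$ such that

$$\begin{aligned}f(x',\alpha')\ge{}&f(x,\alpha)+\langle a,x'-x\rangle+\langle\nabla_\alpha L(x,\alpha,\lambda),\alpha'-\alpha\rangle\\&-r\|x'-x\|^2-r\|\alpha'-\alpha\|^2\end{aligned}\tag{4}$$

whenever $(x',\alpha')$ is feasible, $x'\in U$ and $\|\alpha'\|\le\varepsilon$. We set

$$N=1+\frac{2r}{\kappa},\qquad V(\alpha)=f(\bar x_\alpha,\alpha)+r\|\alpha\|^2,$$

$$W_\alpha(\alpha')=r\|\alpha'\|^2+\min\{f(x,\alpha')+2r\|x-\bar x_\alpha\|^2:\ x\in U,\ G(x,\alpha')\in K\}.$$

Let $z_\alpha(\alpha')$ be a point at which this minimum is attained. Then $z_\alpha(\alpha)=\bar x_\alpha$ and $W_\alpha(\alpha)=V(\alpha)$.

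**Lemma 2.1.** *There are $\rho,C>0$ such that the following hold for all $\alpha,\alpha'$ in the ball $\Omega=\{\|\alpha\|\le4\rho\}$.*

(i) *There is $\zeta\in\mathbb R^p$ with $\|\zeta\|\le C$ such that, for all $\alpha''\in\Omega$,*

$$W_\alpha(\alpha'')\ge W_\alpha(\alpha')+\langle\zeta,\alpha''-\alpha'\rangle+r\|z_\alpha(\alpha'')-z_\alpha(\alpha')\|^2.\tag{5}$$

(ii) *One has*

$$\|\bar x_{\alpha'}-\bar x_\alpha\|\le N\|z_\alpha(\alpha')-\bar x_\alpha\|,\tag{6}$$

$$W_\alpha(\alpha')\le V(\alpha')+2rN\|z_\alpha(\alpha')-\bar x_\alpha\|^2.\tag{7}$$

**Proof.** Write $z=z_\alpha(\alpha')$ and $a=4r(\bar x_\alpha-z)$. By (R3), $z\to\bar x$ as $\alpha,\alpha'\to0$. So, if $\rho$ is small, $z$ is interior to $U$ and $\|a\|\le\varepsilon$. By (R2), $z$ is stationary for $(P^a_{\alpha'})$, with some multiplier $\lambda$.

Put $z''=z_\alpha(\alpha'')$. Apply (4) at $(z,\alpha')$ to the feasible point $(z'',\alpha'')$, and add the identities

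$$2r\|z''-\bar x_\alpha\|^2=2r\|z-\bar x_\alpha\|^2-\langle a,z''-z\rangle+2r\|z''-z\|^2,$$

$$r\|\alpha''\|^2=r\|\alpha'\|^2+2r\langle\alpha',\alpha''-\alpha'\rangle+r\|\alpha''-\alpha'\|^2.$$

This gives (5) with $\zeta=\nabla_\alpha L(z,\alpha',\lambda)+2r\alpha'$, which is bounded.

Now apply (3) at $\bar x_{\alpha'}$ and at $z$. With $\ell=\|z-\bar x_{\alpha'}\|$ we get

$$\kappa\ell^2\le f(z,\alpha')-f(\bar x_{\alpha'},\alpha')\le\|a\|\ell-\kappa\ell^2\le\frac{\|a\|^2}{4\kappa}.$$

Thus $\ell\le\|a\|/(2\kappa)$. Since $\|a\|=4r\|z-\bar x_\alpha\|$, this proves (6). The last inequality in the display proves (7). ∎

By (5), the functions $W_\alpha$ are convex and uniformly Lipschitz on $\Omega$. Using (5) at the base point $\alpha$, together with (6), we recover (1) on $\Omega$. Hence $V$ is continuous, and $W_\alpha(\alpha')$ is continuous in $(\alpha,\alpha')$.

## 3. Order of the Variation of Solutions

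We measure the variation of the solution at $\alpha$ by

$$\omega(\alpha,\tau)=\max\{\|\bar x_{\alpha'}-\bar x_\alpha\|:\ \|\alpha'-\alpha\|\le\tau\}.$$

**Theorem 3.1.** *Let $\bar x$ be a local minimizer of* (P) *at which the Mangasarian-Fromovitz condition holds and $(P_\alpha)$ has uniform quadratic growth. With $N$ and $\rho$ as in Section 2, define $\beta\in(1/2,1)$ by $4^\beta=2+\frac1{2N}$. Then, for all small $\tau>0$,*

$$\int_{\|\alpha\|\le2\rho}\omega(\alpha,\tau)^2\,d\alpha\le C\tau^{2\beta}.\tag{8}$$

**Proof.** For $\|\alpha\|\le3\rho$ and $\|\eta\|\le\rho$, put

$$\Delta_\alpha(\eta)=W_\alpha(\alpha+\eta)+W_\alpha(\alpha-\eta)-2W_\alpha(\alpha)\ge0,$$

$$q_\alpha(\eta)=\|z_\alpha(\alpha+\eta)-\bar x_\alpha\|^2+\|z_\alpha(\alpha-\eta)-\bar x_\alpha\|^2.$$

Let $\|\eta\|\le\rho/2$. Take $\alpha'=\alpha+\eta$ in (5), first with $\alpha''=\alpha$ and then with $\alpha''=\alpha+2\eta$. Adding the two inequalities yields

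$$W_\alpha(\alpha)+W_\alpha(\alpha+2\eta)-2W_\alpha(\alpha+\eta)\ge r\|z_\alpha(\alpha+\eta)-\bar x_\alpha\|^2.$$

Adding the same inequality for $-\eta$, we obtain

$$\Delta_\alpha(2\eta)-2\Delta_\alpha(\eta)\ge r\,q_\alpha(\eta).$$

On the other hand, (7) gives

$$\Delta_\alpha(\eta)\le V(\alpha+\eta)+V(\alpha-\eta)-2V(\alpha)+2rN\,q_\alpha(\eta).$$

Eliminating $q_\alpha(\eta)$, we arrive at

$$4^\beta\Delta_\alpha(\eta)\le\Delta_\alpha(2\eta)+\frac1{2N}\big[V(\alpha+\eta)+V(\alpha-\eta)-2V(\alpha)\big].\tag{9}$$

Unlike $W_\alpha$, the function $V$ does not depend on the base point, so its second differences cancel on average. Fix a smooth $\chi\ge0$ which equals $1$ for $\|\alpha\|\le2\rho$ and vanishes for $\|\alpha\|\ge3\rho$. Then

$$\begin{aligned}&\int\chi(\alpha)\big[V(\alpha+\eta)+V(\alpha-\eta)-2V(\alpha)\big]d\alpha\\&\qquad=\int_\Omega V(\alpha)\big[\chi(\alpha-\eta)+\chi(\alpha+\eta)-2\chi(\alpha)\big]d\alpha\le C\|\eta\|^2.\end{aligned}$$

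By (9), the bounded function $I(\eta)=\int\chi(\alpha)\Delta_\alpha(\eta)\,d\alpha$ therefore satisfies

$$I(\eta)\le4^{-\beta}I(2\eta)+C\|\eta\|^2\qquad(\|\eta\|\le\rho/2).$$

Given $0<\|\eta\|\le\rho/2$, choose $j$ with $\rho/2<2^j\|\eta\|\le\rho$, and iterate $j$ times. Since $\beta<1$,

$$I(\eta)\le4^{-j\beta}I(2^j\eta)+C\|\eta\|^2\sum_{i<j}4^{i(1-\beta)}\le C4^{-j\beta}\le C\|\eta\|^{2\beta}.\tag{10}$$

It remains to bound $\omega$ by $\Delta_\alpha$. Let $\zeta$ be the vector in (5) for $\alpha'=\alpha$. The function

$$D(\eta)=W_\alpha(\alpha+\eta)-W_\alpha(\alpha)-\langle\zeta,\eta\rangle$$

is convex, and $D(\eta)+D(-\eta)=\Delta_\alpha(\eta)$. By (5) and (6),

$$D(\eta)\ge rN^{-2}\|\bar x_{\alpha+\eta}-\bar x_\alpha\|^2\ge0.$$

The ball of radius $\tau$ lies in the convex hull of the points $\pm\sqrt p\,\tau e_i$, where $e_1,\dots,e_p$ is the standard basis. Hence

$$rN^{-2}\omega(\alpha,\tau)^2\le\sum_{i=1}^p\Delta_\alpha(\sqrt p\,\tau e_i).$$

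Multiplying by $\chi$, integrating and using (10), we get (8). ∎

**Remark 3.1.** Gaining a small power by comparing two consecutive scales is familiar from the hole-filling method in elliptic regularity [15]. We do not claim that the value of $\beta$ above is the best possible for a given ratio $r/\kappa$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $1/2<\theta<\beta$. Then*

$$\|\bar x_{\alpha'}-\bar x_\alpha\|=O(\|\alpha'-\alpha\|^\theta)\quad\text{as }\alpha'\to\alpha\tag{11}$$

*for all $\|\alpha\|\le\rho$ outside a set of Hausdorff dimension at most $p-2(\beta-\theta)$, and hence for almost all such $\alpha$. Moreover, the set $\{\bar x_\alpha:\|\alpha\|\le\rho\}$ has Hausdorff dimension strictly less than $2p$.*

**Proof.** For $\tau=2^{-j}$ with $j$ large, cover the ball $\|\alpha\|\le\rho$ by the $O(\tau^{-p})$ grid cubes of diameter $\tau$ which meet it. Call a cube bad if it contains a point $\alpha$ with $\omega(\alpha,\tau)>\tau^\theta$. On a bad cube, $\omega(\cdot,2\tau)>\tau^\theta/2$ everywhere. So, by (8), there are $O(\tau^{2(\beta-\theta)-p})$ bad cubes.

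A point at which (11) fails lies in a bad cube for infinitely many $j$. If $d>p-2(\beta-\theta)$, the $d$-th powers of the diameters of all bad cubes, over all $j$, have a finite sum. This proves the first assertion.

The image of a bad cube has diameter $O(\tau^{1/2})$ by (1). The image of any other cube has diameter at most $\tau^\theta$. The sum of the $d$-th powers of these diameters stays bounded as $j\to\infty$ when $d=\max\{p/\theta,\ 2p-4(\beta-\theta)\}$, and this number is less than $2p$. ∎

## 4. Solutions with Prescribed Variation

We now show that Theorem 3.1 holds with no fixed exponent greater than $1/2$.

**Theorem 4.1.** *Let $1/2<\beta<1$, and let $\xi$ be a Hölder mapping of order $\beta$ from the closed unit ball of $\mathbb R^p$ into $\mathbb R^k$. Put $n=k+6p+1$ and $m=n+p+1$. There exist a closed convex cone $S\subset\mathbb R^m$ with nonempty interior, a quadratic function $f_0$ on $\mathbb R^n$ and an affine mapping $g:\mathbb R^n\times\mathbb R^p\to\mathbb R^m$ such that the problems*

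$$\text{minimize } f_0(x)\quad\text{subject to}\quad-g(x,\alpha)\in S$$

*have the following properties.*

(i) *Each has a unique global minimizer $\bar x_\alpha$. The Mangasarian-Fromovitz condition holds there, and the Lagrange multiplier is unique.*

(ii) *Uniform quadratic growth holds at $\bar x_0$, even for the larger family with constraints $-g_0(x)+u\in S$ and parameter $u\in\mathbb R^m$.*

(iii) *For $\|\alpha\|\le1$, the first $k$ coordinates of $\bar x_\alpha$ are $\xi(\alpha)$.*

(iv) *The two-sided estimate* (2) *holds.*

The cone will be generated by the epigraph of a convex function, which we construct first. Put $Y=\mathbb R^k\times(\mathbb R^{2p})^3$.

**Lemma 4.1.** *Let $\beta$ and $\xi$ be as in Theorem 4.1. There exist $b:\mathbb R^p\to Y$, $\varphi:Y\times\mathbb R^p\to\mathbb R$ and $\varepsilon,r,c,C>0$ such that:*

(a) *the first $k$ coordinates of $b(\alpha)$ are $\varepsilon\xi(\alpha)$ for $\|\alpha\|\le1$, and $c\|\eta\|^\beta\le\|b(\alpha+\eta)-b(\alpha)\|\le C\|\eta\|^\beta$ for all $\alpha$ and all small $\eta$;*

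(b) $\|y-b(\alpha)\|^2\le\varphi(y,\alpha)\le C\|y-b(\alpha)\|^2$;

(c) *$\varphi(y,\alpha)-\|y\|^2$ is convex in $y$ for each $\alpha$;*

(d) *$\varphi(y,\alpha)+r\|y\|^2+r\|\alpha\|^2$ is convex in $(y,\alpha)$.*

**Proof.** Let $M$ be a large number, to be fixed in terms of $p$ and $\beta$ only, with $M^{1-\beta}\ge2$. Then also $M^\beta\ge2$. For integers $i$ put

$$\delta_i=M^{-i\beta},\qquad\sigma_i=\delta_iM^i.$$

The constants $C_0,A,B,C_1,C_2,c_2$ below depend on $p$ only. In particular, they do not depend on $M$.

*Step 1. The mapping $b$.* Extend $\xi$ to $\mathbb R^p$ by composing it with the projection onto the unit ball. Choose $\varepsilon>0$ so that the supremum norm and the Hölder constant of $\varepsilon\xi$ are both at most $\delta_1$. Put $\xi_0=0$. For $i\ge1$, let $\xi_i$ be the convolution of $\varepsilon\xi$ with a standard mollifier supported in the ball of radius $M^{-i}$. Then $\|\varepsilon\xi-\xi_i\|\le\delta_{i+1}$ for $i\ge0$. The first and second derivatives of $\xi_i$ are bounded by $\delta_iM^i$ and $\delta_iM^{2i}$, up to factors depending only on $p$.

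We add helices at all scales, reusing blocks of coordinates cyclically as in Assouad's embedding [1]. Put

$$e(\alpha)=(\cos\alpha_1,\sin\alpha_1,\dots,\cos\alpha_p,\sin\alpha_p).$$

Then $\|e\|=\sqrt p$, $\|e'\eta\|=\|\eta\|$ and $\|e''(\eta,\eta)\|\le\|\eta\|^2$. Number the three factors $\mathbb R^{2p}$ of $Y$ by the residues modulo $3$. For an integer $j$, let $\pi_j$ be the projection of $Y$ onto factor $j$, and let $\iota_j$ be the inclusion of this factor into $Y$. Define

$$b_i(\alpha)=(\xi_i(\alpha),0)+\sum_{j=1}^i\delta_j\,\iota_je(M^j\alpha),\qquad b=\lim_{i\to\infty}b_i.$$

Thus $b_0=0$. Summing geometric series, we find $C_0\ge1$ such that, for $i\ge0$ and uniformly in $\alpha$,

$$\|b-b_i\|\le C_0\delta_{i+1},\quad\|\pi_{i-1}(b-b_i)\|\le C_0\delta_{i+2},\quad\|\pi_i(b-b_i)\|\le C_0\delta_{i+3},\tag{12}$$

$$\|b_i'\|\le C_0\sigma_i,\qquad\|b_i''\|\le C_0\sigma_iM^i=C_0\sigma_i^2/\delta_i.\tag{13}$$

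Since $\sigma_{i-3}+\sigma_{i-6}+\dots\le\sigma_i/7$, we also have, for $i\ge1$,

$$\pi_{i-1}b_i=\pi_{i-1}b_{i-1},\qquad\|\pi_ib_i'(\alpha)\eta\|\ge\tfrac12\sigma_i\|\eta\|.\tag{14}$$

If $M^{-i-1}<\|\eta\|\le M^{-i}$, then (12) and (13) give $\|b(\alpha+\eta)-b(\alpha)\|\le3C_0\delta_i$. This is the upper bound in (a).

For the lower bound, choose $i\ge1$ with $M^{-i-1}<4C_0\|\eta\|\le M^{-i}$. Then $\sigma_i\|\eta\|>\delta_i/(4C_0M)$. By Taylor's formula and (12)-(14),

$$\begin{aligned}\|\pi_i(b(\alpha+\eta)-b(\alpha))\|&\ge\tfrac12\sigma_i\|\eta\|-\tfrac12C_0\sigma_iM^i\|\eta\|^2-2C_0\delta_{i+3}\\&\ge\big(\tfrac38-8C_0^2M^{1-3\beta}\big)\sigma_i\|\eta\|.\end{aligned}$$

We require $M^{3\beta-1}\ge64C_0^2$. The last expression is then at least $\delta_i/(16C_0M)$, and $\delta_i\ge\|\eta\|^\beta$. This proves (a).

*Step 2. The function $\varphi$.* Put $A=8C_0+4$ and $B=2C_0^2+AC_0+C_0+1$. For $i\ge0$ define convex functions of $v\in Y$ and $w\in\mathbb R^{2p}$ by

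$$R_i(v)=\|v\|^2+A\delta_{i+1}\|v\|+\delta_i\|\pi_iv\|-B\delta_{i+1}^2,$$

$$T_i(w)=\tfrac12\delta_{i-1}\Big(\sqrt{\|w\|^2+\delta_{i+1}^2}-\delta_{i+1}\Big).$$

Observe that

$$\|\nabla T_i\|\le\tfrac12\delta_{i-1},\qquad0\le T_i(w)\le\min\Big\{\tfrac12\delta_{i-1}\|w\|,\ \frac{\delta_{i-1}}{4\delta_{i+1}}\|w\|^2\Big\}.\tag{15}$$

We set

$$Q_i(y,\alpha)=R_i(y-b_i(\alpha))+T_i\big(\pi_{i-1}(y-b_i(\alpha))\big),\qquad\varphi=\sup_{i\ge0}Q_i.$$

Each $Q_i(y,\alpha)-\|y\|^2$ is convex in $y$, which gives (c). Since $Q_i(y,\alpha)\to\|y-b(\alpha)\|^2$ as $i\to\infty$, the lower bound in (b) holds.

We have $\delta_i\delta_{i+3}\le\delta_{i+1}^2$ and $\delta_{i-1}\delta_{i+2}^2=\delta_{i+1}^3$. So (12) and (15) yield

$$Q_i(b(\alpha),\alpha)\le\big(C_0^2+AC_0+C_0+\tfrac14C_0^2-B\big)\delta_{i+1}^2\le-\delta_{i+1}^2.$$

Apart from the square, the terms of $Q_i$ are Lipschitz in $y$ with constant $C\delta_{i+1}$, where $C$ depends on $M$ but not on $i$. Hence, with $\ell=\|y-b(\alpha)\|$,

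$$Q_i(y,\alpha)\le-\delta_{i+1}^2+C\delta_{i+1}\ell+\ell^2\le(1+C^2/4)\ell^2.$$

This completes the proof of (b). In particular, $\varphi$ is finite.

*Step 3. Where $Q_i$ can be maximal.* Put $C_1=2(2AC_0+B)$. Let $i\ge1$ and $v=y-b_i(\alpha)$. We claim that

$$Q_i(y,\alpha)\ge Q_{i-1}(y,\alpha)\ \Longrightarrow\ \|v\|\le C_1\delta_i\ \text{ and }\ \|\pi_{i-1}v\|\le C_1\delta_{i+1}.\tag{16}$$

Indeed, $y-b_{i-1}(\alpha)=v+v'$, where $\|v'\|\le2C_0\delta_i$ and $\pi_{i-1}v'=0$ by (12) and (14). Therefore

$$Q_{i-1}\ge\|v\|^2+(A-4C_0)\delta_i\|v\|+\delta_{i-1}\|\pi_{i-1}v\|-(2AC_0+B)\delta_i^2.$$

By (15) and $\delta_{i+1}\le\delta_i/2$,

$$Q_i\le\|v\|^2+(\tfrac12A+1)\delta_i\|v\|+\tfrac12\delta_{i-1}\|\pi_{i-1}v\|.$$

By the choice of $A$, the inequality $Q_i\ge Q_{i-1}$ thus implies

$$\delta_i\|v\|+\tfrac12\delta_{i-1}\|\pi_{i-1}v\|\le\tfrac12C_1\delta_i^2.$$

Since $\delta_i^2=\delta_{i-1}\delta_{i+1}$, this proves (16).

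*Step 4. Joint convexity.* Fix $J$, put $\varphi_J=\max_{0\le i\le J}Q_i$, and fix a point $(y_0,\alpha_0)$. Choose $i\le J$ with $Q_i=\varphi_J$ at this point. We shall find a $C^2$ function $\tilde Q\le\varphi_J$ which equals $\varphi_J$ at $(y_0,\alpha_0)$ and whose Hessian there has a uniform lower bound.

If $i=0$, then $Q_0$ is convex and independent of $\alpha$, and we take $\tilde Q$ affine.

Let $i\ge1$. Then $v_0=y_0-b_i(\alpha_0)$ satisfies the bounds in (16). Let $\zeta$ be a subgradient of $R_i$ at $v_0$, so that $\|\zeta\|\le(2C_1+A+1)\delta_i$. In view of (14), we may take

$$\tilde Q(y,\alpha)=R_i(v_0)+\langle\zeta,y-b_i(\alpha)-v_0\rangle+T_i\big(\pi_{i-1}(y-b_{i-1}(\alpha))\big).$$

For $\|w\|\le C_1\delta_{i+1}$, the least eigenvalue of $T_i''(w)$ is

$$\frac{\delta_{i-1}\delta_{i+1}^2}{2(\|w\|^2+\delta_{i+1}^2)^{3/2}}\ge c_2M^{2\beta},\qquad c_2=\tfrac12(1+C_1^2)^{-3/2}.$$

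Let $E$ be the second derivative of $\tilde Q$ at $(y_0,\alpha_0)$ in a direction $(d,\eta)$. By (13) and (15), the terms of $E$ containing $b_i''$ and $b_{i-1}''$ have total absolute value at most $C_2\sigma_i^2\|\eta\|^2$, where $C_2=C_0(2C_1+A+2)$. Hence

$$E\ge c_2M^{2\beta}\|\pi_{i-1}(d-b_{i-1}'(\alpha_0)\eta)\|^2-C_2\sigma_i^2\|\eta\|^2.\tag{17}$$

For $i=1$, this gives $E\ge-C_2\sigma_1^2\|\eta\|^2$. For $i\ge2$, the first squared norm in (17) is at least $\frac18\sigma_{i-1}^2\|\eta\|^2-\|d\|^2$, by (14). As $\sigma_{i-1}=M^{\beta-1}\sigma_i$, we obtain

$$E\ge\big(\tfrac18c_2M^{4\beta-2}-C_2\big)\sigma_i^2\|\eta\|^2-c_2M^{2\beta}\|d\|^2.$$

Because $\beta>1/2$, we can now fix $M$ so large that also $c_2M^{4\beta-2}\ge8C_2$. Put $r=c_2M^{2\beta}+C_2\sigma_1^2$.

The continuous function $\psi_J=\varphi_J+r\|y\|^2+r\|\alpha\|^2$ is then touched from below, at every point, by a $C^2$ function whose Hessian at that point is positive definite. Such a function is convex. Otherwise, on some segment, $\psi_J$ minus an affine function would have an interior maximum. The touching function minus the same affine function would have a maximum there too, which is impossible. Letting $J\to\infty$, we obtain (d). ∎

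**Proof of Theorem 4.1.** It suffices to obtain (iii) with $\varepsilon\xi$ in place of $\xi$, since rescaling the first $k$ variables preserves the other assertions.

Let $\psi=\varphi+r\|y\|^2+r\|\alpha\|^2$, a finite convex function, and let $S$ be the closure of

$$\{\mu\,(y,\alpha,t,1):\ \mu>0,\ t\ge\psi(y,\alpha)\}.$$

This is a closed convex cone with nonempty interior. For $\mu>0$, the point $(y,\alpha,t,\mu)$ belongs to $S$ if and only if $t\ge\mu\psi(y/\mu,\alpha/\mu)$. For $x=(y,t)\in Y\times\mathbb R$ put

$$f_0(x)=t-r\|y\|^2,\qquad g(x,\alpha)=-(y,\alpha,t,1).$$

The constraint reads $t\ge\psi(y,\alpha)$, and

$$f_0(x)=(t-\psi(y,\alpha))+\varphi(y,\alpha)+r\|\alpha\|^2.$$

By Lemma 4.1(b), the unique minimizer is

$$\bar x_\alpha=(b(\alpha),t_\alpha),\qquad t_\alpha=r\|b(\alpha)\|^2+r\|\alpha\|^2.$$

Now (iii) and (iv) follow from Lemma 4.1(a). The Mangasarian-Fromovitz condition holds with the direction $(0,1)$.

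By (a), (b) and $2\beta>1$, the function $\varphi$ is differentiable at $(b(\alpha),\alpha)$, with derivative zero. A Lagrange multiplier defines an affine function which is nonnegative on the epigraph of $\psi$ and vanishes at $(b(\alpha),\alpha,t_\alpha)$. By stationarity, its coefficient of $t$ is $1$. Since $\psi$ is differentiable at this point, the multiplier is unique and equals

$$\lambda_\alpha=(-2rb(\alpha),\,-2r\alpha,\,1,\,t_\alpha).\tag{18}$$

This proves (i).

To prove (ii), let $u=(u_1,u_2,u_3,u_4)$ and $a=(a_1,a_2)\in Y\times\mathbb R$ be small, and put $\mu=1+u_4$. We may suppose that

$$1-a_2\ge\tfrac12,\qquad(1-a_2)(r+1)/\mu\ge r+\tfrac12.$$

The constraint $-g_0(x)+u\in S$ reads $t\ge\psi_u(y)$, where

$$\psi_u(y)=\mu\psi\big((y+u_1)/\mu,\ u_2/\mu\big)-u_3.$$

By Lemma 4.1(c), $\psi_u(y)-\frac{r+1}{\mu}\|y\|^2$ is convex.

Let $x=(y,t)$ be stationary for the objective $f_0-\langle a,\cdot\rangle$. Since the constraint mapping is affine,

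$$(1-a_2)(t'-t)\ge\langle2ry+a_1,y'-y\rangle$$

for every feasible $x'=(y',t')$. Thus $t=\psi_u(y)$, and $(2ry+a_1)/(1-a_2)$ is a subgradient of $\psi_u$ at $y$. Writing $\ell=t'-\psi_u(y')\ge0$, we deduce that

$$\begin{aligned}f_0(x')-f_0(x)-\langle a,x'-x\rangle&\ge(1-a_2)\ell+\Big(\frac{(1-a_2)(r+1)}{\mu}-r\Big)\|y'-y\|^2\\&\ge\tfrac12\big(\ell+\|y'-y\|^2\big).\end{aligned}$$

The functions $\psi_u$ are uniformly bounded and uniformly Lipschitz on bounded sets. So, for $x,x'$ in a fixed ball about $\bar x_0$, we have $\ell\le C$ and $|t'-t|\le\ell+C\|y'-y\|$. Hence $\|x'-x\|^2\le C(\ell+\|y'-y\|^2)$, and (3) follows. ∎

Theorems 3.1 and 4.1 together determine the possible orders of variation.

**Corollary 4.1.** *Let $p\ge1$, and let $\gamma$ be a nonnegative function on $(0,\infty)$. The following are equivalent.*

(i) *There is a family $(P_\alpha)$, satisfying the assumptions of Theorem 3.1, such that $\|\bar x_{\alpha'}-\bar x_\alpha\|\ge\gamma(\|\alpha'-\alpha\|)$ for all distinct $\alpha,\alpha'$ near $0$.*

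(ii) *$\gamma(\tau)=O(\tau^\beta)$ as $\tau\downarrow0$, for some $\beta>1/2$.*

**Proof.** Under (i), $\omega(\alpha,\tau)\ge\gamma(\tau)$ for $\alpha$ in a fixed small ball and all small $\tau$. So (8) gives (ii). For the converse, apply Theorem 4.1 with an exponent strictly between $1/2$ and $\min\{\beta,1\}$. ∎

For instance, the order $\tau^{0.501}$ can hold at every parameter, whereas the order $\tau^{1/2}|\log\tau|^{-q}$ cannot, however large $q$ is.

**Remark 4.1.** Near $0$, the minimizer of Theorem 4.1 is nowhere differentiable. It maps a small ball onto a set of Hausdorff dimension $p/\beta$, which can be any number in $(p,2p)$. By Corollary 3.1, the value $2p$ is never reached. On the other hand, (18) shows that $\lambda_\alpha$ is an affine function of $(\bar x_\alpha,\alpha)$. So the relative variation of the multipliers studied in [3] and [6] is bounded in these examples.

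## 5. Strong Stability of Solutions

Definition 2.2 concerns one family $(P_\alpha)$. We now require stability for every $C^2$ family with $(P_0)=(P)$.

**Definition 5.1.** (cf. Kojima [7], [4, Section 5.1]) A local minimizer $\bar x$ satisfying the Mangasarian-Fromovitz condition is *strongly stable* if, for every such family, there is a neighborhood of $\bar x$ which contains at most one stationary point of $(P_\alpha)$ for each small $\alpha$.

Existence and continuity of this stationary point follow from Theorem 5.1 and Section 2.

For $\lambda\in\Lambda(\bar x)$, put $H_\lambda=\nabla^2_{xx}L(\bar x,0,\lambda)$. For $w\in\mathbb R^{m+s}$, define

$$\Gamma_\lambda(w)=\inf\ \liminf_{j\to\infty}\frac{2\langle\lambda_j,y_j-y_j'\rangle}{t_j^2}\ \in[0,\infty].$$

The infimum, equal to $\infty$ over the empty set, is taken over all sequences with $t_j>0$, $y_j,y_j'\in K$, $\lambda_j\in N_K(y_j)$ and

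$$t_j\to0,\qquad y_j\to G_0(\bar x),\qquad\lambda_j\to\lambda,\qquad(y_j'-y_j)/t_j\to w.\tag{19}$$

This is a strict second subderivative of the indicator function of $K$. Rockafellar [13] uses such derivatives to test strong variational sufficiency [12], a condition whose relation to stability is studied in [2].

**Theorem 5.1.** *Let $\bar x$ be a local minimizer of* (P) *satisfying the Mangasarian-Fromovitz condition. The following are equivalent.*

(i) *$\bar x$ is strongly stable.*

(ii) *Every $C^2$ family with $(P_0)=(P)$ has uniform quadratic growth at $\bar x$.*

(iii) *$d^TH_\lambda d+\Gamma_\lambda(G_0'(\bar x)d)>0$ for all $d\ne0$ and all $\lambda\in\Lambda(\bar x)$.*

The link between (i) and (ii) goes back to [4, Section 5.1]. The point here is that (iii) is necessary, with no reducibility or nondegeneracy assumption.

**Proof.** By (3), (ii) implies (i).

Assume (i), and consider the family

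$$\begin{cases}\text{minimize } f_0(x)-\langle a,x\rangle-\nu\|x-\bar x\|^2,\\ \text{subject to } G_0(x)+u+Z(x-\bar x)\in K,\end{cases}\tag{20}$$

with parameter $(a,\nu,u,Z)$, where $Z$ is a matrix. By (i) and (R2), $\bar x$ is the only minimizer of (P) on a small closed ball $U$. By (R3), for small parameters the minimum of (20) on $U$ is attained at an interior point, which is stationary. By (i), every stationary point of (20) in $U$ is therefore a minimizer on $U$.

Fix a small $\nu>0$. Let $d\ne0$ and $\lambda\in\Lambda(\bar x)$, and take any sequences as in (19) with $w=G_0'(\bar x)d$. Put

$$u_j=y_j-G_0(\bar x),\qquad Z_j=\frac{\big(y_j'-u_j-G_0(\bar x+t_jd)\big)d^T}{t_j\|d\|^2},$$

$$a_j=\nabla f_0(\bar x)+(G_0'(\bar x)+Z_j)^T\lambda_j.$$

All three tend to zero. For the parameter $(a_j,\nu,u_j,Z_j)$, the constraint mapping in (20) takes the values $y_j$ at $\bar x$ and $y_j'$ at $\bar x+t_jd$. Moreover, $\bar x$ is stationary, with multiplier $\lambda_j$. So, for large $j$, $\bar x$ is a minimizer on $U$. Expanding the Lagrangian, we get

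$$\begin{aligned}\nu t_j^2\|d\|^2&\le f_0(\bar x+t_jd)-f_0(\bar x)-t_j\langle a_j,d\rangle\\&=\tfrac12t_j^2\,d^TH_\lambda d+\langle\lambda_j,y_j-y_j'\rangle+o(t_j^2).\end{aligned}$$

Hence $d^TH_\lambda d+\Gamma_\lambda(G_0'(\bar x)d)\ge2\nu\|d\|^2$, which proves (iii).

Assume (iii), and take any $C^2$ family. We claim that there are $\kappa,C>0$ such that

$$f(x',\alpha')\ge f(x,\alpha)+\langle\nabla_\alpha L(x,\alpha,\lambda),\alpha'-\alpha\rangle+\kappa\|x'-x\|^2-C\|\alpha'-\alpha\|^2\tag{21}$$

whenever $(x,\alpha)$ and $(x',\alpha')$ are feasible and close to $(\bar x,0)$, and $x$ is stationary for $(P_\alpha)$ with multiplier $\lambda$.

Otherwise, there are such pairs $(x_j,\alpha_j)$, $(x_j',\alpha_j')$, tending to $(\bar x,0)$, which violate (21) with $\kappa=1/j$ and $C=j$. Write their difference as $t_jv_j$, where $t_j>0$ and $v_j=(d_j,\eta_j)$ is a unit vector. By (R2), we may suppose that $\lambda_j\to\lambda\in\Lambda(\bar x)$ and $v_j\to(d,\eta)$. Put $y_j=G(x_j,\alpha_j)$ and $y_j'=G(x_j',\alpha_j')$. Taylor's formula for $L$ gives

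$$v_j^T\nabla^2_{(x,\alpha)}L(\bar x,0,\lambda)v_j+\frac{2\langle\lambda_j,y_j-y_j'\rangle}{t_j^2}+2j\|\eta_j\|^2\le o(1).$$

The first term is bounded and the second is nonnegative. Hence $\eta=0$, $\|d\|=1$ and $(y_j'-y_j)/t_j\to G_0'(\bar x)d$. Passing to the limit contradicts (iii), so (21) holds.

Finally, apply (21) to the family $(P^a_\alpha)$, with parameter $(\alpha,a)$, taking the two parameters equal. This gives (3), and hence (ii). ∎

**Remark 5.1.** Under (iii), inequality (21) shows that $f(\bar x_\alpha,\alpha)+C\|\alpha\|^2$ is convex near $0$. At $\alpha'$, this function exceeds its supporting affine function at $\alpha$ by at least $\kappa\|\bar x_{\alpha'}-\bar x_\alpha\|^2$. By Alexandrov's theorem it has a second-order expansion almost everywhere, which excludes (2) for $\beta<1$. So the minimizers of Theorem 4.1 are not strongly stable, and part (ii) of that theorem cannot be extended to all $C^2$ perturbations.

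We conclude with the classical case.

**Corollary 5.1.** (Kojima [7]) *Let $S=\mathbb R^m_+$, and let $\bar x$ be a local minimizer satisfying the Mangasarian-Fromovitz condition. Then $\bar x$ is strongly stable if and only if, for every $\lambda\in\Lambda(\bar x)$, the matrix $H_\lambda$ is positive definite on*

$$\{d:\ h_0'(\bar x)d=0,\ \ g_{0,i}'(\bar x)d=0\text{ for all }i\le m\text{ with }\lambda_i>0\}.$$

**Proof.** Each coordinate contributes a nonnegative term to $\langle\lambda_j,y_j-y_j'\rangle$. So $\Gamma_\lambda(w)=\infty$ unless $w$ vanishes in the equality coordinates and in those with $\lambda_i>0$. If it does, take $\lambda_j=\lambda$, and obtain $y_j$ from $G_0(\bar x)$ by subtracting $\sqrt{t_j}$ in the remaining coordinates. The choice $y_j'=y_j+t_jw$ then shows that $\Gamma_\lambda(w)=0$. Now apply Theorem 5.1. ∎
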